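# The Price of Dense Optimal Actions in Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao, Lattimore and Deng showed that information-directed sampling (IDS) has nearly dimension-free regret in $s$-sparse linear bandits when the action set is exploratory and the optimal action is also $s$-sparse. We determine what happens when the second condition is relaxed. With $r$-sparse optimal actions and $d^3\le K\le (ed/s)^s$ actions, the worst-case Bayesian regret of IDS on exploratory action sets is
$$\Theta\big(\min\{n,\ (r\log K)^{1/3}n^{2/3},\ \sqrt{nd\log K}\}\big).$$
In particular, on an exploratory instance with a 5-sparse parameter, IDS has linear regret for $d\log d$ rounds while Thompson sampling has regret $O(\log d)$. We also prove lower bounds for arbitrary policies. They locate the value of $r$ at which IDS stops being optimal, and show that $3d$ actions suffice to force regret $(s^2\log d)^{1/3}n^{2/3}$.

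## 1 Introduction

In a sparse linear bandit, mean rewards are linear in an unknown $d$-dimensional parameter with $s$ nonzero entries. Over $n$ rounds the worst-case regret is about $\sqrt{sdn}$, so sparsity alone does not remove the dimension (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020). If the action set is *exploratory*, meaning that it supports a well-conditioned design, explore-then-commit has regret $\tilde O(s^{2/3}n^{2/3})$ (Hao et al., 2020).

Hao et al. (2021) proved that IDS adapts to both situations. With $K$ actions, they bound its Bayesian regret by $O(\sqrt{nd\log K})$ in general and by $O((s^2\log K)^{1/3}n^{2/3})$ on exploratory sets. The second bound has a hypothesis that explore-then-commit does not need: the optimal action must itself be $s$-sparse. The hypothesis is used once, in a Cauchy–Schwarz step, and one might expect a better analysis to remove it. We show that it is a real limitation of the algorithm.

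**Contributions.**

- We find the worst-case regret of IDS up to universal constants, for every sparsity $r\ge s$ of the optimal action and every horizon. At $r=d$, an exploratory action set gives IDS no worst-case benefit. The lower bound also covers the variance-based and deterministic forms of IDS.
- On the same instances with $r=d$, Thompson sampling (TS) has smaller regret by a factor $\Omega(d)$ once $n\ge d\log K$, although its information ratio at any posterior is at least that of IDS.
- We find the best regret attainable by any policy, up to powers of $\log d$, at every horizon when $r=s$ and in the data-poor regime for every $r$. In that regime IDS is optimal until $r\log K$ exceeds roughly $s^2$.

## 2 Preliminary

The action set $\mathcal A\subset[-1,1]^d$ is finite. A parameter $\theta^*$ is drawn from a known prior on
$$\Theta=\{\theta\in\mathbb R^d:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}.$$
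In round $t$ the agent sees the history $\mathcal F_t$, plays $A_t\in\mathcal A$ and observes $Y_t=\langle A_t,\theta^*\rangle+\eta_t$, with independent standard Gaussian noise. Hao et al. (2021) use the larger $\ell_2$ ball, so our lower bounds hold in their model too. The optimal action is $x^*$, with ties broken by a fixed rule. It is unique in all our constructions. The *gap* of $a$ is $\langle x^*-a,\theta^*\rangle$, and the Bayesian regret $\mathfrak{BR}(n;\pi)$ is the expected sum of the gaps of $A_1,\dots,A_n$.

The set $\mathcal A$ is *exploratory* if some distribution $\mu$ on it has $\sigma_{\min}(\mathbb E_\mu[AA^\top])\ge1$. This matrix has trace at most $d$, so it then equals $I_d$. Let $\mathcal P(d,s,r,K)$ be the class of instances (an action set and a prior) that are exploratory, have at most $K$ actions, and satisfy $\|x^*\|_0\le r$ almost surely. Define
$$\mathfrak R^{\rm IDS}=\sup_{\mathcal P(d,s,r,K)}\mathfrak{BR}(n;\pi^{\rm IDS}),\qquad \mathfrak R^*=\sup_{\mathcal P(d,s,r,K)}\ \inf_\pi\mathfrak{BR}(n;\pi).$$
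A lower bound on $\mathfrak R^*$ is also a frequentist minimax lower bound. Unless stated otherwise, our theorems assume
$$5\le s\le r\le d,\qquad d\ge C_0s,\qquad d^3\le K\le(ed/s)^s,\tag{1}$$
where $C_0$ is a sufficiently large universal constant.

**Notation.** The relations $\lesssim,\gtrsim,\asymp$ hide universal constants, and a tilde hides powers of $\log d$. A subscript $t$ denotes conditioning on $\mathcal F_t$. For an action $a$, let $\Delta_t(a)$ be its expected gap, let $I_t(a)$ be the mutual information between its reward and $x^*$, and let $v_t(a)=\mathrm{Var}_t(\mathbb E_t[\langle a,\theta^*\rangle\mid x^*])$. Lemma B.1 gives $v_t\le4I_t$.

On a vector space over $\mathbb F_2$ we write $\chi_l(z)=(-1)^{l\cdot z}$. Let $G$ be such a space of size $N\in[d,2d)$. Index the $d$ coordinates by distinct elements of $G$, including $0$, which we call the *cost coordinate*. The *Hadamard design* $\mathcal H$ consists of the actions $h_l=(-\chi_l(z))_z$ for $l\in G$. A uniform $l$ gives $\mathbb E[h_lh_l^\top]=I_d$, so any action set containing $\mathcal H$ is exploratory.

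## 3 Related work

**Table 1.** Results for exploratory action sets, omitting the trivial bound $n$. A dagger marks results for the data-poor regime.

| | Optimal action | Policy | Rate |
|---|---|---|---|
| Hao et al. (2020) | arbitrary | explore-then-commit | $\tilde O(s^{2/3}n^{2/3})$ |
| Jang et al. (2022)† | $2s$-sparse | any | $\Omega(s^{2/3}n^{2/3})$, exponentially many actions |
| Hao et al. (2021) | $s$-sparse | IDS | $O(\min\{(s^2\log K)^{1/3}n^{2/3},\sqrt{nd\log K}\})$ |
| Theorem 5.1 | $r$-sparse | IDS | $\Theta(\min\{(r\log K)^{1/3}n^{2/3},\sqrt{nd\log K}\})$ |
| Theorem 6.1(i) | $s$-sparse | best | $\tilde\Theta(\min\{(s\log K)^{1/3}n^{2/3},\sqrt{nd\log K}\})$ |
| Theorem 6.1(ii)† | $r$-sparse | best | $\tilde\Theta(\min\{r\log K,s^2\}^{1/3}n^{2/3})$ |
| Theorem 6.1(iii)† | arbitrary | best | $\Theta((s^2\log d)^{1/3}n^{2/3})$, $3d$ actions |

**Sparse linear bandits.** Jang et al. (2022) sharpened the lower bound of Hao et al. (2020) to $s^{2/3}n^{2/3}$. Both constructions use exponentially many actions, so they leave the dependence on $K$ open. Schwartz et al. (2025) gave a frequentist version of sparse IDS, again assuming sparse optimal actions. Their bound on a surrogate cubic information ratio is already linear in the sparsity. Our upper bounds are routine adaptations of these papers, and the contribution is in the lower bounds. We take the cost coordinate from Hao et al. (2020) and the multi-task structure from Lattimore and Szepesvári (2020, §24.3).

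**Information-directed sampling.** IDS is due to Russo and Van Roy (2018), and its analysis through higher-order ratios to Lattimore and György (2021). Devraj et al. (2021) proved a lower bound on the information ratio in multi-armed bandits. They, and Lattimore and Hao (2021), observe that the ratio can fall as learning proceeds, so a large ratio need not imply large regret. Our constructions keep the ratio large along the trajectory of IDS. Hao et al. (2022) exhibit a different kind of myopia, caused by changing contexts. Dong and Van Roy (2018) avoid paying for distinctions between nearly optimal actions by coarsening the learning target.

**Sparse estimation and pseudorandomness.** Representing a dense vector as the mean of sparse ones is Maurey's empirical method. Hiding $s$ coordinates in a block of size $s^2$ is familiar from the estimation of linear functionals (Collier et al., 2017). To handle adaptive measurements we use small-bias sets (Naor and Naor, 1993) and a martingale of Fourier coefficients, in the spirit of Girish et al. (2021).

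## 4 Does IDS benefit from an exploratory action set?

IDS samples from a distribution $\pi$ minimizing $(\Delta_t^\top\pi)^2/I_t^\top\pi$, with the convention $0/0=0$. Our lower bounds use only one consequence of this rule.

**Definition 4.1.** Action $b$ *outperforms* action $a$ in round $t$ if
$$0<\Delta_t(b)\le\Delta_t(a)\qquad\text{and}\qquad\frac{v_t(b)}{4\Delta_t(b)}>\frac{I_t(a)}{\Delta_t(a)}.$$
A policy is *ratio-respecting* if it never plays an outperformed action.

**Lemma 4.2.** Let $\lambda\ge1$ and let $\Gamma_t$ be $I_t$ or $v_t$. A policy that minimizes $(\Delta_t^\top\pi)^\lambda/\Gamma_t^\top\pi$, over all distributions or over single actions, is ratio-respecting.

This includes IDS and, with exact posteriors, the rule implemented in Algorithm 2 of Hao et al. (2021).

**Illustrative example.** Let $D=2^\nu\ge2^{16}$, $d=D+2$ and $k=8\nu$. Index the first $D$ coordinates by $\mathbb F_2^\nu$. By Hoeffding's inequality and a union bound, there are $z_1,\dots,z_k\in\mathbb F_2^\nu$ with $|\sum_i\chi_l(z_i)|\le k/2$ for all $l\ne0$. Put $\omega(l)=(-1)^{l_1}$. The actions are
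$$a_{l,\sigma}=(\sigma\chi_l,\ \omega(l),\ -1)\quad(l\in\mathbb F_2^\nu,\ \sigma=\pm1),\qquad p=(0,\ 1,\ 1).$$
The uniform distribution on the $a_{l,\sigma}$ shows that this set is exploratory. Draw a uniform $J\in\mathbb F_2^\nu$ and an independent, uniform, invertible affine map $\phi$ of $\mathbb F_2^\nu$. Set
$$\theta^*=\Big(\frac\varepsilon k\sum_{i=1}^k\chi_J(\phi z_i)e_{\phi z_i},\ \ \delta\omega(J),\ \ \frac{3\varepsilon}8\Big),\qquad \varepsilon=\frac1{16}\min\Big\{1,\sqrt{\frac Dn}\Big\},\quad\delta=\frac{8\varepsilon}{\sqrt D}.$$
This parameter is $O(\log d)$-sparse, and the optimal action is $a_{J,+1}$.

**Information-regret structure.** The actions $a_{l,\sigma}$ are informative about $\theta^*$. A single reward from one of them, however, says almost nothing about $J$, because the random map $\phi$ hides it. The *probe* $p$ is cheaper and slowly reveals one bit of $J$. IDS prefers the probe. Since the probe reveals nothing about $\phi$, this preference persists.

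**Claim 4.3.** Every ratio-respecting policy has Bayesian regret at least $\min\{n,\sqrt{nD}\}/128$ on this instance. Every suboptimal action has gap at least $\varepsilon/4$.

The proof is in Appendix A.2. For $n\le D$ the gaps are at least $1/64$, and explore-then-commit has regret $O(\log^3d)$ by Lemma B.2. So the failure does not require near-ties between actions.

## 5 The worst-case regret of information-directed sampling

### 5.1 Matching bounds

**Theorem 5.1 (Regret of IDS).** Under (1), for every $n\ge1$,
$$\mathfrak R^{\rm IDS}\asymp\min\big\{n,\ (r\log K)^{1/3}n^{2/3},\ \sqrt{nd\log K}\big\}.$$
The lower bound holds on a single instance for all ratio-respecting policies. When $r=d$, that instance can be chosen so that
$$\mathfrak{BR}(n;\pi^{\rm TS})\lesssim\log(d)\max\Big\{1,\sqrt{\frac n{d\log K}}\Big\}.$$

The sparsity of the parameter enters only through the allowed range of $K$. At $r=d$ the middle term is a weighted geometric mean of the other two, so the rate matches the upper bound for arbitrary action sets. Taking $s=5$, $r=d$ and $K=d^3$ gives the separation from TS stated in the abstract.

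**Remark 5.2.** For larger $K$, the lower bound holds with $s\log(ed/s)$ in place of $\log K$, by monotonicity. Hao et al. (2021) prove $I(x^*;\mathcal F_{n+1})\lesssim s\log(edn/s)$, which can replace $\log K$ in the upper bound. The two bounds therefore still match when $n$ is polynomial in $d/s$.

### 5.2 The hard instance

The general construction replaces the single bit of Section 4 by a *decoy* carrying order $\log K$ bits.

Let $D$ and $m$ be the largest powers of two not exceeding $d/5$ and $r/5$, respectively, and let $k=D/m$. Let $q$ be the largest integer in $[1,s/5]$ for which $B=\lfloor d/(2q)\rfloor$ satisfies $B^q\le K^{1/3}$. The value $q=1$ is feasible. Put $H=q\log B$. If $q=\lfloor s/5\rfloor$, then $H\ge(s/10)\log(2d/s)$. Otherwise maximality gives $B^{2q}>K^{1/3}$. In both cases $H\asymp\log K$. Set
$$\bar n=\max\{n,\lceil104^6mH\rceil\},\qquad \delta^2=\frac{\log B}{2\bar n},\qquad \varepsilon=\frac1{13}\min\Big\{\Big(\frac{DH}{\bar n}\Big)^{1/2},\Big(\frac{mH}{\bar n}\Big)^{1/3}\Big\},$$
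and fix $0<\tau\le\varepsilon/(16\sqrt D)$. We have $q<2m$ and, for large $C_0$, $q\le2D/104^2$. Since $q\delta=(qH/2\bar n)^{1/2}$, it follows that
$$q\delta\le\varepsilon/8,\qquad\varepsilon\le1/13.\tag{2}$$

There are four groups of coordinates. Any remaining coordinates are zero except in $\mathcal H$.

- The *main block* has $m$ rows of length $k$. Index the rows by distinct elements $z$ of the field $\mathbb F$ of size $2D$. Let $\psi:\mathbb F\to\{\pm e_1,\dots,\pm e_k\}$ take each value equally often. If $k=1$, let it be a nontrivial additive character. For $j\in\mathbb F^2$, let $u_j$ have rows $u_j(z)=\psi(j_1z+j_2)$. For uniform $j$, the rows are uniform and pairwise independent. They are 3-wise independent if $k=1$.
- The *label block* has two coordinates. Fix distinct unit vectors $\phi_j\in\mathbb R^2$ for $j\in\mathbb F^2$.
- The *decoy block* has $qB$ coordinates. For $w\in[B]^q$, let $g_w=(e_{w_1},\dots,e_{w_q})$.
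- The last group is the cost coordinate.

Draw $J\in\mathbb F^2$, a row $Z$ and $W\in[B]^q$ independently and uniformly. Let $u_J^Z$ be $u_J$ with all rows except $Z$ set to zero, and put
$$\theta^*=(\varepsilon u_J^Z,\ \tau\phi_J,\ \delta g_W,\ 1/2).$$
The action set consists of $\mathcal H$, the *candidates* $c_{j,w}=(u_j,\ \phi_j,\ \tau g_w,\ 1-\varepsilon)$, and the *probes* $p_l=(0,\ 0,\ h_l^{\rm dec},\ 1)$. Here $h_l^{\rm dec}$ is the decoy block of $h_l$.

There are at most $4D^2K^{1/3}+4d\le K$ actions. The parameter has at most $q+4\le s$ nonzero entries, and $\|\theta^*\|_1\le1$ by (2). Each candidate has at most $m+q+3\le r$ nonzero entries. The mean reward of $c_{j,w}$ is
$$\varepsilon\langle u_j(Z),u_J(Z)\rangle+\tau\langle\phi_j,\phi_J\rangle+\tau\delta\langle g_w,g_W\rangle+(1-\varepsilon)/2.\tag{3}$$
This is uniquely maximized at $(j,w)=(J,W)$, where it equals $(1+\varepsilon)/2+\tau(1+q\delta)$. Probes have mean reward within $q\delta$ of $1/2$, and actions in $\mathcal H$ have negative mean reward. Hence $x^*=c_{J,W}$, the instance lies in $\mathcal P(d,s,r,K)$, and
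$$\text{every probe has gap in }[3\varepsilon/8,\ 3\varepsilon/4].\tag{4}$$

*Proof of Theorem 5.1.* The argument has three steps. The lemmas are proved in Appendix A.

**Step 1: Probes outperform all other actions.** Let $V_t=\max_lv_t(p_l)$.

**Lemma 5.3.** Suppose that only probes have been played before round $t$. Then every candidate $c$ and every $h\in\mathcal H$ satisfy
$$\Delta_t(c)\ge\varepsilon,\quad I_t(c)\le6\varepsilon^2/D,\qquad\Delta_t(h)\ge1,\quad I_t(h)\le6\varepsilon^2/m+V_t.$$

Suppose also that $V_t\ge H/(8\bar n)$. The choice of $\varepsilon$ gives $V_t>18\varepsilon^2/D$ and $V_t>36\varepsilon^3/m$. Together with $\varepsilon\le1/6$, this shows that $I_t(a)/\Delta_t(a)<V_t/(3\varepsilon)$ for every non-probe $a$. By (4), the probe attaining $V_t$ has $v_t/(4\Delta_t)\ge V_t/(3\varepsilon)$ and a smaller expected gap than $a$. It therefore outperforms every non-probe.

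**Step 2: The decoy lasts for the whole horizon.**

**Lemma 5.4.** Under any policy that plays only probes, with probability at least $1/3$ we have $V_t\ge H/(8\bar n)$ for all $t\le\bar n$.

Let $\pi$ be ratio-respecting. Modify it to play a fixed probe from the first round in which $V_t<H/(8\bar n)$ or $t>n$. By Step 1 and induction, the modified policy plays only probes. By Lemma 5.4, it agrees with $\pi$ for $n$ rounds with probability at least $1/3$. Then (4) gives $\mathfrak{BR}(n;\pi)\ge n\varepsilon/8$. If $\bar n=n$, this is the claimed lower bound. If $\bar n>n$, then $\bar n\asymp mH$ and $\varepsilon\gtrsim1$, so the regret is of order $n$.

**Step 3: Upper bounds.**

**Lemma 5.5.** On every instance in $\mathcal P(d,s,r,K)$,
$$\mathfrak{BR}(n;\pi^{\rm IDS})\le\min\{2n,\ 4(r\log K)^{1/3}n^{2/3},\ 2\sqrt{nd\log K}\}.$$

**Lemma 5.6.** If $r=d$ and $\tau$ is small enough, then $\mathfrak{BR}(n;\pi^{\rm TS})\le9\log(d)/\varepsilon$ on the instance above.

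When $r=d$ we have $m=D$, so $\varepsilon\gtrsim\min\{1,\sqrt{d\log(K)/n}\}$. The theorem follows. ∎

## 6 Lower bounds for arbitrary policies

We now ask how much of the regret in Theorem 5.1 is unavoidable.

**Theorem 6.1 (Optimal regret).** Assume (1), and let $\Lambda=\min\{r\log K,\ s^2\log d\}$.

(i) For every $n$,
$$\mathfrak R^*\gtrsim\min\Big\{n,\ \Big(\frac{s\log K}{\log d}\Big)^{1/3}n^{2/3},\ \sqrt{\frac{nd\log K}{\log d}}\Big\}.$$

(ii) If $n\le d^2/s^{10}$, then
$$\min\{n,\ (\Lambda/\log^2d)^{1/3}n^{2/3}\}\lesssim\mathfrak R^*\lesssim\min\{n,\ \Lambda^{1/3}n^{2/3}\}.$$

(iii) If $n\le d^2/s^{10}$ and $r=d$, then
$$\mathfrak R^*\asymp\min\{n,\ (s^2\log d)^{1/3}n^{2/3}\}.$$
In this part the condition on $K$ may be replaced by $K\ge3d$.

**Remark 6.2.** Under the hypothesis $r=s$ of Hao et al. (2021), Lemma 5.5 lowers their factor $s^{2/3}$ to $s^{1/3}$. By part (i), no policy improves on this by more than $\sqrt{\log d}$ at any horizon. Without that hypothesis, part (iii) shows that $s^{2/3}$ is necessary even with $3d$ actions.

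**Remark 6.3.** Consider the regime of part (ii), with $n$ polynomially larger than $s^2$, and ignore powers of $\log d$. Then IDS has optimal worst-case regret exactly when $r\log K\lesssim s^2$. For the largest $K$ in (1) this reads $r\lesssim s$, which is the hypothesis of Hao et al. (2021).

*Proof of Theorem 6.1.* The upper bounds are Lemmas 5.5 and B.2. For the lower bounds in (i) and (ii), let $q=\lfloor\log K/\log d\rfloor-1$. Then $q\asymp\log K/\log d$, $2\le q\le s-1$ and $d^q+2d\le K$. For (iii), let $q=1$.

**Step 1: Limiting exploration.** Each instance below has action set $\mathcal H\cup\{c_j:j\in[k]^q\}$ and a hidden uniform $J\in[k]^q$, with
$$\theta_0^*=\tfrac12,\qquad\|\theta^*\|_1=\tfrac12+q\varepsilon\le1,\qquad\langle c_j,\theta^*\rangle=\tfrac12+\varepsilon\,|\{i:j_i=J_i\}|.\tag{5}$$
Let $U_i$ count the rounds in which some $c_j$ with $j_i=J_i$ is played. Call a policy *limited* if it never plays from $\mathcal H$ more than $nq\varepsilon$ times.

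**Lemma 6.4.** If $\mathbb E[U_i]\le3n/4$ for every $i$ and every limited policy, then every policy has Bayesian regret at least $nq\varepsilon/8$.

Let $\mathbb P_j$ be the law of the history given $J_i=j$. For any law $\mathbb P_0$ on histories, the inequalities of Pinsker and Jensen give
$$\frac{\mathbb E[U_i]}n\le\frac1k+\Big(\frac1{2k}\sum_{j=1}^kD_{\rm KL}(\mathbb P_0\|\mathbb P_j)\Big)^{1/2}.\tag{6}$$

**Step 2: Sparse optimal actions.** Let $m$ and $k$ be the largest powers of two not exceeding $(s-1)/q$ and $d/(2q)$. Then $k\ge\max\{m,4\}$. Take $q$ disjoint groups of $k$ non-cost coordinates. On group $i$, let $u_{i,1},\dots,u_{i,k}$ be the rows of a block-diagonal matrix whose blocks are $m\times m$ Hadamard matrices. Set
$$c_j=e_0+\sum_iu_{i,j_i},\qquad\theta^*=\frac{e_0}2+\frac\varepsilon m\sum_iu_{i,J_i},\qquad\varepsilon=\frac12\min\Big\{\frac1q,\Big(\frac m{nq}\Big)^{1/3},\sqrt{\frac kn}\Big\}.$$
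These vectors are $s$-sparse and satisfy (5).

Let $\mathbb P_0$ be the law obtained by deleting the $i$th summand of $\theta^*$. The average over $j$ of $\langle a,\varepsilon u_{i,j}/m\rangle^2$ equals $\varepsilon^2/m$ for $a\in\mathcal H$ and $\varepsilon^2/k$ for the other actions. Condition on the other entries of $J$ and apply the chain rule. For a limited policy, the average divergence is at most $\frac12(nq\varepsilon^3/m+n\varepsilon^2/k)\le\frac12$. Thus (6) gives $\mathbb E[U_i]\le3n/4$. Since $qm\gtrsim s$ and $qk\gtrsim d$, Lemma 6.4 proves (i).

**Step 3: Dense optimal actions.** Call $S\subset G$ *$\beta$-biased* if $|\sum_{z\in S}\chi_l(z)|\le\beta|S|$ for all $l\ne0$. The next lemma shows that adaptive noisy measurements can hardly distinguish a point of such a set from a uniform point.

**Lemma 6.5.** An algorithm makes at most $T$ adaptive queries $l_t\in G$ and observes $\kappa\chi_{l_t}(Z)+\eta_t$. Let $S$ be $\beta$-biased, $p\ge2$ and $x\ge\kappa^2T$. The laws of the transcript for $Z$ uniform on $S$ and for $Z$ uniform on $G$ have total variation distance at most
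$$\tfrac12\beta\sqrt x\,N^{1/p}e^{px/2}.$$

We use the following parameters.

| | $b$ | $m$ | $p$ | $x$ |
|---|---|---|---|---|
| (ii) | $\lfloor\min\{(s-1)/q,\sqrt{(r-1)/q}\}\rfloor$ | $b^2$ | $\log N$ | $1/(500\log N)$ |
| (iii) | $s-1$ | $\lceil b^2d^{1/4}\rceil$ | $20$ | $\log(N)/200$ |

Put
$$k=\Big\lfloor\frac d{2qm}\Big\rfloor,\qquad\beta^2=\frac{6\log d}m,\qquad\varepsilon=\min\Big\{\frac1{2q},\Big(\frac{xb^2}{nq}\Big)^{1/3}\Big\}.$$
The quantity $N^{2/p}e^{px}$ is at most $e^3$ in (ii) and equals $N^{1/5}$ in (iii). Since $d$ is large, in both cases
$$b\beta\sqrt x\,N^{1/p}e^{px/2}\le1/2.\tag{7}$$
Also $qm\le s^2d^{1/4}$. The assumption $ns^{10}\le d^2$ then gives
$$k\ge\frac{d^{3/4}}{4s^2}\ge4,\qquad n\varepsilon^2\le\frac{(d\log d)^{2/3}}{s^2}\le\frac k4.\tag{8}$$

Choose disjoint $m$-subsets $S_{i,j}\subset G$, for $i\in[q]$ and $j\in[k]$, uniformly at random. By Hoeffding's inequality for sampling without replacement, a given set violates the bias condition for a given $l$ with probability at most $2d^{-3}$. There are at most $d^2$ such pairs, so some choice makes all the sets $\beta$-biased.

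A common translation preserves bias, so we may assume that no set contains $0$. Index the coordinates by $d$ elements of $G$ that include $0$ and all these sets. Given $J$, draw $Z_{i,1},\dots,Z_{i,b}$ independently and uniformly from $S_{i,J_i}$, and set
$$c_j=e_0+\sum_i\mathbf 1_{S_{i,j_i}},\qquad\theta^*=\frac{e_0}2+\frac\varepsilon b\sum_{i,\ell}e_{Z_{i,\ell}}.$$
Then (5) holds, $\|\theta^*\|_0\le qb+1\le s$ and $\|c_j\|_0=qm+1\le r$. There are $k^q+N$ actions, which is at most $K$ in (ii) and at most $3d$ in (iii).

Fix $i$ and a limited policy. The mean reward of $h_l$ is $-\frac12-\frac\varepsilon b\sum_{i',\ell}\chi_l(Z_{i',\ell})$. In this formula, replace $Z_{i,1},\dots,Z_{i,b}$ one at a time by independent uniform points of $G$. Keep the rewards of the $c_j$ as in (5).

Given $J$ and all the other points, the interaction can be simulated by at most $nq\varepsilon$ queries to the point being replaced, with $\kappa=\varepsilon/b$. Since $nq\varepsilon^3/b^2\le x$, Lemma 6.5 and (7) show that the $b$ replacements change the joint law of $J$ and the history by at most $1/4$ in total variation.

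After the replacements, $J_i$ affects the rewards only by adding $\varepsilon$ to each $c_j$ with $j_i=J_i$. Let $\mathbb P_0$ be the law without this term. The average divergence in (6) is at most $n\varepsilon^2/(2k)$, so (8) gives $\mathbb E[U_i]\le n/2$ in the modified model. Hence $\mathbb E[U_i]\le3n/4$ in the original model. Lemma 6.4 yields
$$\mathfrak R^*\gtrsim\min\{n,\ (xq^2b^2)^{1/3}n^{2/3}\}.$$
Finally, $xq^2b^2\gtrsim\min\{s^2,qr\}/\log d\asymp\Lambda/\log^2d$ in (ii), and $xq^2b^2\asymp s^2\log d$ in (iii). ∎

## 7 Conclusion

In the worst case, the benefit that IDS draws from an exploratory action set is governed by the sparsity of the optimal action. Our lower bound for IDS concerns information about $x^*$, and does not cover variants that target the parameter or add forced exploration. The hard instances depend on the horizon. For $r>s$ and few actions, we have not determined $\mathfrak R^*$ at horizons between the regime of Theorem 6.1(ii) and the data-rich regime.

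## A Proofs

### A.1 Proof of Lemma 4.2

Rescaling $v_t$ does not change the minimizers, so assume $v_t/4\le\Gamma_t\le I_t$. If $b$ outperforms $a$, then $\Gamma_t(b)/\Delta_t(b)>\Gamma_t(a)/\Delta_t(a)$ and $\Delta_t(b)\le\Delta_t(a)$. Thus $b$ has a finite ratio, strictly smaller than that of $a$. This settles minimization over single actions.

Now let $\pi$ minimize over distributions, with $x=\Delta_t^\top\pi>0$ and a finite ratio. Then $y=\Gamma_t^\top\pi>0$. The first-order conditions for $\lambda\log x-\log y$ are
$$\frac{\lambda\Delta_t(c)}x-\frac{\Gamma_t(c)}y\ge\lambda-1\quad\text{for all }c\in\mathcal A,\tag{9}$$
with equality on the support of $\pi$. If $\pi(a)>0$, these conditions apply and give
$$\frac{\Gamma_t(b)}{\Delta_t(b)}\le y\Big(\frac\lambda x-\frac{\lambda-1}{\Delta_t(b)}\Big)\le y\Big(\frac\lambda x-\frac{\lambda-1}{\Delta_t(a)}\Big)=\frac{\Gamma_t(a)}{\Delta_t(a)},$$
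a contradiction. ∎

### A.2 Proof of Claim 4.3

Note that $\delta\le\varepsilon/32$. The mean reward of $a_{l,\sigma}$ is $P+\delta\omega(l)\omega(J)-3\varepsilon/8$, where $P=\frac{\sigma\varepsilon}k\sum_i\chi_{l+J}(\phi z_i)$. If $J=l$, then $P=\sigma\varepsilon$. Given any $J\ne l$, the function $\chi_{l+J}\circ\phi$ is a uniform nontrivial character with a uniform sign. In that case $|P|\le\varepsilon/2$, and $P$ has a symmetric law $\mathcal L$ that does not depend on $J$. So $x^*=a_{J,+1}$, the gap of $a_{l,\sigma}$ is at least $\varepsilon-P$, and the gap of $p$ lies in $[\varepsilon/4,5\varepsilon/16]$.

Suppose that only $p$ has been played. The history then depends only on $\omega(J)$, so $\mathbb P_t(J=l)\le2/D$ and $\phi$ remains uniform and independent of $J$. Hence
$$\Delta_t(a_{l,\sigma})\ge\varepsilon(1-2/D)\ge3\Delta_t(p).$$
Let $M_t=\mathbb E_t[\omega(J)]$, so that $v_t(p)=\delta^2(1-M_t^2)$.

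Mutual information is at most the expected divergence of the conditional reward law from any fixed law. Use the law of $P'+\delta\omega(l)M_t-3\varepsilon/8+\eta$ with $P'\sim\mathcal L$. By convexity, the divergence is at most $\delta^2(\omega(J)-M_t)^2/2$ if $J\ne l$, and at most $(3\varepsilon/2+2\delta)^2/2\le2\varepsilon^2$ if $J=l$. Therefore
$$I_t(a_{l,\sigma})\le v_t(p)/2+4\varepsilon^2/D=v_t(p)/2+\delta^2/16.$$
If $M_t^2\le1/2$, this is at most $5v_t(p)/8$, and $p$ outperforms every other action.

Under the policy that always plays $p$, Pinsker's inequality gives $\mathbb E[M_{n+1}^2]\le2I(\omega(J);\mathcal F_{n+1})\le n\delta^2\le1/4$. By Doob's inequality, $\max_{t\le n}M_t^2\le1/2$ with probability at least $1/2$. On this event a ratio-respecting policy also plays $p$ throughout. Its regret is therefore at least $n\varepsilon/8$. ∎

### A.3 Proof of Lemma 5.3

Rewards of probes depend only on $W$. Under $\mathbb P_t$, the pair $(J,Z)$ therefore has its prior law and is independent of $W$. The main block contributes zero to every expected reward. With (2) and (3), this gives the bounds on $\Delta_t$.

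Let $a$ be a non-probe. Write its reward as $Y'+Y''$, where
$$Y'=\varepsilon\langle a(Z),u_J(Z)\rangle+\eta',\qquad Y''=Q+\eta''.$$
Here $a(z)$ is row $z$ of the main block of $a$, the term $Q$ is a function of $(J,W)$, and $\eta',\eta''$ are independent $\mathcal N(0,1/2)$ variables. The two parts are independent given $(J,W)$, so Lemma B.1 gives
$$I_t(a)\le I(J;Y')+\mathrm{Var}_t(Q).$$
The label and decoy contributions to $Q$ are independent. Thus $\mathrm{Var}_t(Q)\le2\tau^2$ for a candidate, and $\mathrm{Var}_t(Q)\le2\tau^2+v_t(p_l)$ for $h_l$. The second bound uses that $W$ is a function of $x^*$.

It remains to bound $I(J;Y')$. Let $f_0,f_+,f_-$ be the Gaussian densities with variance $1/2$ and means $0,\varepsilon,-\varepsilon$. Each $\langle a(z),u_J(z)\rangle$ lies in $\{0,\pm1\}$. Let $\alpha_\pm(J)$ be the fraction of rows in which it equals $\pm1$. Given $J$, the density of $Y'$ is
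$$f^J=f_0+\alpha_+(J)(f_+-f_0)+\alpha_-(J)(f_--f_0).$$
Since $\mathbb E\alpha_+=\mathbb E\alpha_-$ and $(f_++f_-)/2\ge e^{-\varepsilon^2}f_0$, the marginal density $f$ satisfies $f\ge e^{-\varepsilon^2}f_0$. Also $\int(f_\pm-f_0)^2/f_0=e^{2\varepsilon^2}-1$. Bounding relative entropy by the $\chi^2$ divergence,
$$I(J;Y')\le\mathbb E\int\frac{(f^J-f)^2}f\le2e^{\varepsilon^2}(e^{2\varepsilon^2}-1)\sum_\pm\mathrm{Var}(\alpha_\pm)\le5\varepsilon^2\sum_\pm\mathrm{Var}(\alpha_\pm).$$

Pairwise independence of the rows gives $\mathrm{Var}(\alpha_\pm)\le\mathbb E[\alpha_\pm]/m$. Moreover, $\mathbb E[\alpha_++\alpha_-]$ is the fraction of nonzero entries in the main block of $a$. That fraction is $m/D$ for a candidate and $1$ for $h_l$. So $I(J;Y')$ is at most $5\varepsilon^2/D$ and $5\varepsilon^2/m$, respectively. Since $2\tau^2\le\varepsilon^2/D$, the lemma follows. ∎

### A.4 Proof of Lemma 5.4

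Let
$$S_t=\frac1q\sum_{i=1}^q\Big(1-\sum_{w=1}^B\mathbb P_t(W_i=w)^2\Big).$$
This is a concave function of the posterior, hence a supermartingale with values in $[0,1]$. Averaging $v_t(p_l)$ over $l$ gives
$$V_t\ge\operatorname{tr}\mathrm{Cov}_t(\delta g_W)=q\delta^2S_t=HS_t/(2\bar n).$$

The entries of $W$ are independent, and $W_i$ contributes $\pm\delta$ to each reward. By the chain rule and Lemma B.1,
$$I(W_i;\mathcal F_{\bar n+1})\le I(W_i;\mathcal F_{\bar n+1}\mid W_{-i})\le\bar n\delta^2/2=\tfrac14\log B.$$
As $B\ge16$, Fano's inequality shows that any estimator of $W_i$ is correct with probability at most $1/2$. Applying this to a posterior sample gives $\mathbb E[S_{\bar n+1}]\ge1/2$.

Stop at the first $t\le\bar n$ with $S_t<1/4$, or at $\bar n+1$ if there is none. If $\alpha$ is the probability that there is none, optional stopping gives $1/2\le\alpha+(1-\alpha)/4$. Hence $\alpha\ge1/3$. ∎

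### A.5 Proof of Lemma 5.5

We follow Russo and Van Roy (2016) and Hao et al. (2021). Gaps are at most $2$, which gives the first bound. Consider a round in which the IDS distribution has $\Delta_t^\top\pi_t>0$. Let $y(a)=\mathbb E_t[\theta^*\mid x^*=a]-\mathbb E_t[\theta^*]$. The one-step regret of TS is $R=\mathbb E_t\langle x^*,y(x^*)\rangle$, and $R>0$.

The matrix with entries $\sqrt{\pi_t^{\rm TS}(a)\pi_t^{\rm TS}(b)}\,\langle a,y(b)\rangle$ has rank at most $d$, trace $R$ and squared Frobenius norm $v_t^\top\pi_t^{\rm TS}$. Hence $R^2\le4d\,I_t^\top\pi_t^{\rm TS}$. Since IDS minimizes the ratio,
$$(\Delta_t^\top\pi_t)^2\le4d\,I_t^\top\pi_t.$$

Next, $\|x^*\|_2^2\le r$ gives $R^2\le r\,\mathbb E_t\|y(x^*)\|_2^2=r\,v_t^\top\mu\le4r\,I_t^\top\mu$. The mixture $(1-R/2)\pi_t^{\rm TS}+(R/2)\mu$ has regret at most $2R$ and information at least $R^3/(8r)$. The ratio of IDS is thus at most $32r/R$. Averaging (9) over $\pi_t^{\rm TS}$, with $\lambda=2$, gives $\Delta_t^\top\pi_t\le2R$. Therefore
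$$(\Delta_t^\top\pi_t)^3\le64r\,I_t^\top\pi_t.$$

Finally, $\mathbb E\sum_tI_t^\top\pi_t=I(x^*;\mathcal F_{n+1})\le\log K$. Hölder's inequality completes the proof. ∎

### A.6 Proof of Lemma 5.6

Here $m=D$ and $k=1$. TS draws $(J',W')$ from the posterior of $(J,W)$ and receives a reward with mean (3). This process is also defined at $\tau=0$. The joint density of the hidden variables, draws and rewards is continuous in $\tau$, and the gaps are bounded and continuous. By Scheffé's lemma, the regret is continuous at $\tau=0$. It suffices to bound it there by $8\log(2D)/\varepsilon$.

At $\tau=0$ the likelihood depends only on $\xi=(Z,\sigma)$, where $\sigma=u_J(Z)$. So $J'$ can be generated in two stages. First draw $\xi'=(Z',\sigma')$ from the posterior. Then draw $J'$ uniformly subject to $u_{J'}(Z')=\sigma'$. The gap is zero if $\xi'=\xi$. The one-step regret is therefore at most $2\varepsilon\gamma_t$, where $\gamma_t$ is the probability that two independent posterior draws of $\xi$ differ.

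For any fixed $(z_1,\sigma_1)\ne(z_2,\sigma_2)$, 3-wise independence gives
$$\mathbb E\big[(\sigma_1u_{J'}(z_1)-\sigma_2u_{J'}(z_2))^2\mid\xi'\big]\ge2.$$
Hence the posterior variance of $\varepsilon\sigma u_{J'}(Z)$, averaged over $J'$, is at least $\varepsilon^2\gamma_t$. By Lemma B.1, round $t$ yields at least $\varepsilon^2\gamma_t/4$ nats about $\xi$. The total information is at most $\log(2D)$, so $\mathbb E\sum_t2\varepsilon\gamma_t\le8\log(2D)/\varepsilon$. ∎

### A.7 Proof of Lemma 6.4

By (5), actions in $\mathcal H$ have gap at least $1$, and every $c_j$ has gap at most $q\varepsilon\le1$. Given $\pi$, let $\pi'$ follow $\pi$ until it is about to exceed $nq\varepsilon$ plays from $\mathcal H$, and play a fixed $c_j$ from then on. If the switch occurs, the gaps of $\pi$ sum to at least $nq\varepsilon$, while $\pi'$ pays at most $nq\varepsilon$ after the switch. Since $\pi'$ is limited,
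$$2\,\mathfrak{BR}(n;\pi)\ge\mathfrak{BR}(n;\pi')\ge\varepsilon\sum_{i=1}^q(n-\mathbb E_{\pi'}[U_i])\ge nq\varepsilon/4.\qquad∎$$

### A.8 Proof of Lemma 6.5

We may assume that the algorithm is deterministic and makes exactly $T$ queries. Let $\mathbb Q$ be the law under which the answers $Y_t$ are independent with distribution $\frac12\mathcal N(\kappa,1)+\frac12\mathcal N(-\kappa,1)$. Given $Z=z$, the transcript has density $\prod_t(1+\xi_t\chi_{l_t}(z))$ with respect to $\mathbb Q$, where $\xi_t=\tanh(\kappa Y_t)$. Under $\mathbb Q$ the $\xi_t$ are independent and symmetric. For a standard Gaussian $\eta$,
$$\mathbb E_{\mathbb Q}[\xi_t^2]=e^{-\kappa^2/2}\,\mathbb E[\sinh(\kappa\eta)\tanh(\kappa\eta)]\le e^{-\kappa^2/2}\,\mathbb E[\kappa\eta\sinh(\kappa\eta)]=\kappa^2.$$

Let $w$ be the uniform distribution on $S$ minus the uniform distribution on $G$. Define $F_t\in\mathbb R^G$ by
$$F_t(l)=\sum_zw(z)\chi_l(z)\prod_{u\le t}(1+\xi_u\chi_{l_u}(z)).$$
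The distance to be bounded is $\frac12\mathbb E_{\mathbb Q}|F_T(0)|$. We have $F_0(0)=0$, $\|F_0\|_p\le N^{1/p}\beta$, and
$$F_t(l)=F_{t-1}(l)+\xi_tF_{t-1}(l+l_t).$$

For $p\ge2$, the $\ell_p$ norm satisfies (Ball et al., 1994)
$$\tfrac12\big(\|f+g\|_p^2+\|f-g\|_p^2\big)\le\|f\|_p^2+(p-1)\|g\|_p^2.$$
Translation by $l_t$ preserves this norm, however $l_t$ was chosen. By the symmetry of $\xi_t$ and induction, for $t\le T$,
$$\mathbb E_{\mathbb Q}\|F_t\|_p^2\le(1+p\kappa^2)^tN^{2/p}\beta^2\le e^{px}N^{2/p}\beta^2.$$
Finally, $F_t(0)$ is a martingale started at zero, so
$$\mathbb E_{\mathbb Q}[F_T(0)^2]\le\kappa^2\sum_{t=1}^T\mathbb E_{\mathbb Q}[F_{t-1}(l_t)^2]\le xe^{px}N^{2/p}\beta^2.$$
The Cauchy–Schwarz inequality gives the claim. ∎

## B Supporting lemmas

**Lemma B.1 (Information and variance).** Let $Y=M+\eta$, where $\eta\sim\mathcal N(0,\sigma^2)$ is independent of $(X,M)$. Then $I(X;Y)\le\mathrm{Var}(M)/(2\sigma^2)$. If $\sigma=1$ and $|M|\le1$, then $\mathrm{Var}(\mathbb E[M\mid X])\le4I(X;Y)$.

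*Proof.* The first bound follows from data processing and the capacity of the Gaussian channel. For the second, $Y$ is sub-Gaussian with variance proxy $2$. The Donsker–Varadhan inequality then gives $(\mathbb E[Y\mid X]-\mathbb EY)^2\le4D_{\rm KL}(\mathbb P_{Y|X}\|\mathbb P_Y)$. Take expectations. ∎

**Lemma B.2 (Explore-then-commit; after Hao et al., 2020, and Jang et al., 2022).** On an exploratory action set, some policy has regret $O((s^2\log d)^{1/3}n^{2/3})$ for every $\theta^*\in\Theta$. If $n\le d$ and all nonzero gaps are at least a universal constant, some policy has regret $O(s^2\log d)$.

*Proof.* Draw $T$ actions from $\mu$ and let $\tilde\theta=\frac1T\sum_tA_tY_t$. Each coordinate of $\tilde\theta-\theta^*$ is centered and sub-Gaussian with variance proxy $2/T$. Let $\hat\theta$ be an $s$-sparse vector nearest to $\tilde\theta$ in $\ell_\infty$, and commit to its best action. The gap of that action is at most
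$$2\|\hat\theta-\theta^*\|_1\le8s\|\tilde\theta-\theta^*\|_\infty.$$
The regret is thus at most $2T+16ns\sqrt{\log(2d)/T}$, and optimizing $T$ proves the first statement. For the second, take $T$ to be a large multiple of $s^2\log d$. The chosen action is then optimal with probability at least $1-1/d$. In either case the bound is trivial if $T>n$. ∎
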